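# Integral Dual Certificates for Metric Labeling: A Lower Bound of 5 and an Upper Bound of 6 for the Potts Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

On Metric Labeling instances with integer data, the PD1 algorithm of Komodakis and Tziritas certifies its approximation factor by a half-integral dual solution. It is shown that the halves cannot be dispensed with. For the Potts metric, where the certified factor is 2, an instance is constructed whose optimum is 5 and whose integral feasible dual solutions all have value at most 1. Conversely, integral dual solutions can always certify a factor of 6 for the Potts metric, and of $6d_{max}/d_{min}$ for any integer semimetric. The constant 6 drops to 5 on planar graphs. It drops to 5 on all graphs if the $\mathbb Z_5$-connectivity conjecture of Jaeger, Linial, Payan and Tarsi holds, in which case the constructed instance is extremal. Finally, no fixed odd denominator suffices for the factor 2.

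## 1 Introduction

In the Metric Labeling Problem of Kleinberg and Tardos [1], every vertex $p$ of a graph $G=(V,E)$ receives a label $x_p$ from a finite set $L$. The cost of a labeling $x$ is the sum of

$$lab(x)=\sum_{p\in V}c_{p,x_p}\qquad\text{and}\qquad sep(x)=\sum_{pq\in E}w_{pq}\,d_{x_px_q},$$

and its minimum is denoted by $OPT$. The distance $d$ is a semimetric: it is symmetric and vanishes exactly on equal labels. Its extreme nonzero values are $d_{min}$ and $d_{max}$, and the *Potts metric* has $d_{min}=d_{max}=1$. Throughout, all $c_{p,a}$, $w_{pq}$ and $d_{ab}$ are nonnegative integers.

Komodakis and Tziritas [2] connected graph-cut methods [3] to the linear program of Chekuri et al. [4]. Their algorithm PD1 returns a labeling and a feasible dual solution whose values are within a factor $f_{app}=2d_{max}/d_{min}$. For the Potts metric this matches the integrality gap 2 of [1]. To prove termination, they also observe that all dual variables remain multiples of $1/2$ [2, proof of Theorem 3.2]. Their result is therefore an approximate min-max theorem with an integral primal side and a half-integral dual side. We ask whether the dual side can be made integral too. With two labels it can, by the integrality of maximum flows.

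Earlier work on other problems shows that the answer could go either way. For multicut, integral flows can be smaller than half-integral ones by an unbounded factor [5], although only a constant is lost when the supply and demand edges together form a planar graph [6]. For packing dijoins, Cornuéjols, Liu and Ravi [7] used nowhere-zero 6-flows to obtain integral packings within a constant factor, where only half-integral ones had been known. Their work is the closest to our upper bound in method. For Potts labeling, we know of no earlier upper bound for integral duals, and of no published lower bound beyond the integrality gap.

The contributions of this paper are the following:

- **A lower bound of 5.** There is a Potts instance with unit weights and $OPT=5$ in which every integral feasible dual solution has value at most 1. More generally, for each odd $N$, dual solutions with denominator $N$ cannot always certify a factor below $10N/(5N-3)>2$ (Theorem 3.4).
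- **An upper bound of 6.** Every instance has an integral feasible dual solution of value at least $OPT/(6d_{max}/d_{min})$. As with PD1, nothing is lost on the label costs. On planar graphs, which include 4-connected image grids, 6 can be replaced by 5 (Theorem 4.4). For planar Potts instances the factor is at least 4 (Proposition 3.1).
- **The exact constant, conditionally.** If every 3-edge-connected graph is $\mathbb Z_5$-connected, as conjectured in [8], then the best factor for the Potts metric is exactly 5. Unconditionally, we prove only that it lies between 5 and 6.

## 2 Dual solutions with a prescribed denominator

### 2.1 The dual linear program

The dual of the relaxation of [4], in the form used in [2], maximizes $D(y)=\sum_p y_p$ subject to

$$y_p\le c_{p,a}+\sum_{q:q\sim p}y_{pq,a}\qquad\forall p\in V,\ a\in L,\tag{1}$$

$$y_{pq,a}+y_{qp,b}\le w_{pq}d_{ab}\qquad\forall pq\in E,\ a,b\in L.\tag{2}$$

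Every feasible $y$ has $D(y)\le OPT$. We say that $y$ has *denominator* $N$ if $Ny$ is an integer vector. Let $\rho_N$ be the infimum of all $\rho$ such that every Potts instance has a feasible $y$ with denominator $N$ and $OPT\le\rho\,D(y)$. By [1, 2], $\rho_N=2$ for even $N$. Our main subject is $\rho_1$.

For a vector $t$ on $V$ and a set $S\subseteq V$ we write $t(S)=\sum_{p\in S}t_p$, and similarly $c_a(S)=\sum_{p\in S}c_{p,a}$. The edges with exactly one end in $S$ form $\delta S$, and those with both ends in $S$ form $E(S)$. The bracket $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0 otherwise.

### 2.2 An intuitive view of integral dual solutions

Regard an edge of weight $w$ as $w$ parallel edges. For the Potts metric, an integral dual solution can be pictured as one orientation of this multigraph for each label. Each edge hands one unit to its head, and a vertex collects the minimum, over all labels, of its label cost plus its in-degree. The next lemma builds dual solutions in this way.

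**Lemma 2.1.** *Consider a Potts instance, viewed as a multigraph with unit weights. Suppose that $t\in\mathbb Z^V$ satisfies*

$$t(S)\le c_a(S)+|E(S)|+|\delta S|\qquad\forall a\in L,\ S\subseteq V.$$

*Then there is an integral feasible $y$ with $D(y)=t(V)-|E|$.*

**Proof:** Fix a label $a$. By Hall's theorem, each edge can be given to one of its ends so that every $p$ receives at least $t_p-c_{p,a}$ edges. Let $n^a_{pq}$ count the copies of $pq$ given to $p$, so that $n^a_{pq}+n^a_{qp}=w_{pq}$. Choose a reference label $o$ and put

$$y_{pq,a}=n^a_{pq}-n^o_{pq},\qquad y_p=t_p-\sum_{q:q\sim p}n^o_{pq}.$$

Then (1) holds and $D(y)=t(V)-|E|$. Moreover, $y_{pq,a}+y_{qp,b}=n^a_{pq}+n^b_{qp}-w_{pq}$. This is at most $w_{pq}$, and it is zero when $a=b$. □

In the other direction, a dual solution with an odd denominator obeys a parity condition.

**Lemma 2.2.** *Consider a Potts instance with unit weights. Let $y$ be feasible with odd denominator $N$, and let $\theta\le ND(y)$ be an integer. Then there is $z\in\mathbb Z^V$ such that:*

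*(a) $z(V)=2\theta$;*

*(b) $z(S)\equiv|\delta S|\pmod 2$ for every $S$;*

*(c) $z(S)\le N|\delta S|$ whenever $c_a(S)=0$ for some label $a$.*

**Proof:** Put $Y=Ny$, and lower one $Y_p$ if necessary so that $\sum_pY_p=\theta$. For each edge, name its ends $p,q$ in either order and set $\mu_{pq}=\max_aY_{pq,a}$ and $\mu_{qp}=N-\mu_{pq}$. By (2), $Y_{qp,b}\le\mu_{qp}$ for every $b$. Define

$$z_p=2Y_p-\sum_{q:q\sim p}(2\mu_{pq}-N).$$

The two terms belonging to an edge cancel, which gives (a). Each term is odd, so $z_p\equiv\deg p\pmod 2$, which gives (b).

If $c_a(S)=0$, sum (1) over $S$. By (2), the edges inside $S$ contribute at most zero, so $\sum_{p\in S}Y_p\le\sum\mu_{pq}$, the last sum being over the edges $pq$ with $p\in S$ and $q\notin S$. Substituting this into $z(S)$ gives (c). □

### 2.3 Group connectivity

A multigraph is *$\mathbb Z_f$-connected* if every zero-sum function from its vertices to $\mathbb Z_f$ is the boundary (outflow minus inflow) of a nowhere-zero $\mathbb Z_f$-valued function on its arbitrarily oriented edges.

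We use an equivalent form. A *sharing* gives each end of each edge an integer in $\{1,\dots,f-1\}$, called its share, so that the two shares of an edge add up to $f$. A multigraph is $\mathbb Z_f$-connected exactly when, for every $h\in\mathbb Z^V$ with $f\mid h(V)$, some sharing makes $h_p$ plus the shares at $p$ divisible by $f$ at every vertex $p$. A one-vertex multigraph counts as 3-edge-connected.

**Theorem (Group Connectivity).**

*(a) Every 3-edge-connected multigraph is $\mathbb Z_6$-connected* [8].

*(b) Every 3-edge-connected planar multigraph is $\mathbb Z_5$-connected.*

Part (a) extends Seymour's 6-flow theorem [9]. Part (b) is the planar dual, in the sense of [8], of the theorem that simple planar graphs have group chromatic number at most 5 [10].

**Conjecture (Jaeger, Linial, Payan and Tarsi [8]).** *Every 3-edge-connected multigraph is $\mathbb Z_5$-connected.*

This conjecture implies Tutte's 5-flow conjecture. We assume it only where this is stated.

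## 3 The lower bound

### 3.1 An intuitive understanding of the construction

Our instances are described by a family of vertex sets. Each set $T$ in the family has its own label $a_T$, which is expensive on $T$ and free elsewhere. A labeling that uses $a_T$ on most of the graph must cut $T$ off. On the dual side, Lemma 2.2 applied to $V\setminus T$ gives a lower bound on $z(T)$. If the sets are chosen well, these bounds and the parity condition force a coloring that the graph does not have. The simplest case forces a 2-coloring of the vertices.

**Proposition 3.1.** *There is a planar Potts instance with $OPT\ge4$ in which every integral feasible $y$ has $D(y)\le1$.*

**Proof:** Take the antiprism over a 7-gon, and add a vertex inside each 7-gonal face, joined to the vertices of that face. This is a simple triangulation with no separating triangle, and its 16 vertices all have odd degree. Its planar dual $G$ is therefore cubic, has 16 odd faces, and has no cut with at most three edges other than those around a single vertex.

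Use unit weights. For each edge take a label that costs 4 on its two ends and 0 elsewhere. A labeling of cost at most 3 would give one label to all but at most one vertex, and would then pay a label cost of 4. Hence $OPT\ge4$.

Suppose that $y$ is integral and feasible with $D(y)\ge2$. Lemma 2.2 with $\theta=2$ gives odd integers $z_p$ with $z(V)=4$. For an edge $pq$ we have $z(V\setminus\{p,q\})\le4$, so $z_p+z_q\ge0$. These even numbers add up to $3z(V)=12$, so at most six of them are nonzero. Every odd face contains an edge with $z_p+z_q\neq0$, since signs cannot alternate around it. This requires at least eight such edges, a contradiction. □

To reach 5 we force a 3-edge-coloring instead. The relevant sets are paths on three vertices in a cubic graph. Their role in bounding flow numbers is known from Jaeger's balanced valuations [11] and the weak bisections of Esperet, Mazzuoccolo and Tarsi [12]. There, paths of either sign are excluded, whereas our labels exclude only negative paths. We make up for this by replacing every vertex with a triangle.

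### 3.2 Constructing the cubic graph $H$

Fix an odd $N\ge1$ and put $m=10N$. We need a cubic graph that has no nontrivial small cuts and is far from being 3-edge-colorable. Such graphs are known [13, 14]. We build one from Loupekine's blocks [15] and include the verification.

A *block* is the Petersen graph with the vertices of a three-vertex path removed. It has seven vertices and five dangling edges. Two *left* edges led to the first vertex of the path, one *spoke* led to the second, and two *right* edges led to the third. Their ends in the block are its *terminals*. Since the Petersen graph has girth 5, the terminals are distinct, the two left terminals are nonadjacent, and so are the two right terminals.

For a set $M$ of vertices of a block, let $b(M)$ count the edges leaving $M$, dangling edges included. Then

$$b(M)=3\ \text{ if }|M|=1,\qquad b(M)\ge4\ \text{ if }|M|=2,\qquad b(M)\ge5\ \text{ if }|M|\ge3.\tag{3}$$

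The last bound holds because the second smallest Laplacian eigenvalue of the Petersen graph is 2. This gives $b(M)\ge|M|(10-|M|)/5>4$ for $3\le|M|\le7$.

A *ring* consists of five blocks in cyclic order, with the right edges of each block identified with the left edges of the next. Let $\Gamma$ be a 5-regular 5-connected graph on $m$ vertices, such as the Harary graph on $\mathbb Z_m$ with differences $\pm1,\pm2,m/2$. Replace each vertex of $\Gamma$ by a ring, whose five spokes take the place of the five incident edges. The result is a simple cubic graph $H$ on $35m$ vertices.

**Properties 3.2.**

*(a) If a partition of the vertices of $H$ into two sides cuts at most four edges, then one side has at most two vertices.*

*(b) If $F$ is a bipartite subgraph of $H$, then every ring contains a vertex whose degree in $F$ is not 2.*

**Proof:** (a) First, the graph $K$ obtained by contracting every block is 5-edge-connected. A cut of $K$ that splits no ring is a cut of $\Gamma$, and each split ring contributes at least four edges. If only one ring is split, then a spoke is cut too. Otherwise all other rings would lie on one side, since $\Gamma$ has no cut vertex, and the five spokes would put every block of the split ring on that side.

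Now take a partition of $H$ cutting at most four edges. The *major side* of a block is the side containing at least three of its terminals. Let $M$ be the part of the block on the other side, and let $i\le2$ be the number of terminals in $M$. If $M\ne\emptyset$, then by (3) there are $b(M)-i\ge2$ cut edges inside the block. Moving $M$ to the major side removes these and creates at most $i$ new cut edges.

Doing this for every block gives a partition of $K$ cutting at most four edges. So all blocks have the same major side. The other side of the original partition is the union of the sets $M$, and at most two of these are nonempty.

If only one is nonempty, then $b(M)\le4$, so $|M|\le2$. Suppose that two are nonempty, say $M$ and $M'$. Each has exactly two cut edges inside its block, and no other edge is cut. Thus $b(M)=2+i\le4$, so $M$ is one terminal or two adjacent terminals, and all its dangling edges end in $M'$. The dangling edges of two adjacent terminals lead to different blocks. Hence $|M|=1$, and likewise $|M'|=1$.

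(b) Suppose that all vertices of some ring have degree 2 in $F$, and regard its spokes as dangling edges. The edges of $F$ in the ring form paths and even cycles. Color them alternately with two nonzero elements of $\mathbb Z_2^2$, and give all other edges the third. The colors at every vertex of the ring add up to zero.

For a block, let $\ell$ and $r$ be the sums of the colors of its left and of its right edges, and let $s\ne0$ be the color of its spoke. Summing over the block gives $\ell+s+r=0$, so $\ell$ and $r$ are not both zero. If both were nonzero, giving the colors $\ell$ and $r$ to the two edges of the removed path would 3-edge-color the Petersen graph, which is impossible. So exactly one of $\ell,r$ is zero. Zero and nonzero sums must then alternate around a ring of five blocks, a contradiction. □

### 3.3 Constructing the labeling instance

Let $G_0$ be obtained from $H$ by replacing each vertex with a triangle. Its vertices, called *hubs*, are the pairs $(v,e)$ in which $e$ is an edge of $H$ at $v$. The three hubs of $v$ form a triangle, and each edge $e=vv'$ of $H$ becomes an edge from $(v,e)$ to $(v',e)$.

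The graph $G$ is obtained by attaching to every hub a cycle through that hub and $N+1$ new vertices. Let $C(v,e)$ be the vertex set of the cycle at $(v,e)$, and let $\Delta(v)$ be the union of the three such sets belonging to $v$. Then

$$|\delta C(v,e)|=|\delta\Delta(v)|=3.\tag{4}$$

All weights are 1 and the distance is the Potts metric. There is one label $a_T$ for each set $T$ of the following two types.

**Type 1:** $T=\Delta(v)\cup A_1\cup A_2$, where $e_1=vv_1$ and $e_2=vv_2$ are distinct edges of $H$, and each $A_i$ is either $C(v_i,e_i)$ or $\Delta(v_i)$.

**Type 2:** $T=\Delta(v)\cup\{p\}$, where $p$ is a vertex of degree 2 in some $\Delta(v')$, and $v'$ is neither equal nor adjacent to $v$.

In both cases $|\delta T|\le5$. The label $a_T$ costs 5 on the vertices of $T$ and 0 elsewhere.

**Lemma 3.3.** *This instance has $OPT=5$.*

**Proof:** Choose disjoint sets $T,T'$ in the family. Labeling $T$ with $a_{T'}$ and all other vertices with $a_T$ costs at most 5.

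For the lower bound, consider a partition of $G_0$ into two nonempty sides with $k\le4$ cut edges. We claim that $k\ge3$ and that one side meets at most two triangles. Suppose that $s$ triangles are split. Moving the minority vertex of a split triangle removes two cut edges and creates at most one. Doing so for all of them gives a partition of $H$ with at most $k-s$ cut edges. By Property 3.2(a), one of its sides has $j\le2$ vertices.

- If $j\ge1$, then $j+2\le k-s$. Hence $k\ge3$, and the corresponding side in $G_0$ meets at most $j+s\le2$ triangles.
- If $j=0$, that side consists of one vertex from each of $s\ge1$ triangles. Then $2s\le k$, so $s\le2$, and in either case $k\ge3$.

This proves the claim.

Now suppose that a labeling costs at most 4. It pays no label cost and cuts at most four edges. The hubs carry at most two labels, since three label classes in the 3-edge-connected graph $G_0$ would cut at least $9/2$ edges. By the claim, there is a label $a_T$ such that the set $W$ of hubs not labeled $a_T$ meets at most two triangles. All hubs in $T$ belong to $W$, so $T$ is not of Type 1.

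Thus $T=\Delta(v)\cup\{p\}$ with $p\in\Delta(v')$. Since $W$ contains the triangle of $v$, at least three edges of $G_0$ are cut. Splitting the attached cycle through $p$ would cut two more. So the hub of that cycle has the same label as $p$, and lies in $W$. Therefore $W$ consists of the triangle of $v$ and a nonempty part of the triangle of $v'$. No edge joins these two pieces, and at least three edges of $G_0$ leave each. This gives six cut edges, a contradiction. □

### 3.4 Bounding the dual

**Theorem 3.4.** *For every odd $N\ge1$ there is a Potts instance with unit weights, maximum degree 5 and $OPT=5$, in which every feasible $y$ with denominator $N$ satisfies*

$$D(y)\le\frac{5N-3}{2N}.$$

*Consequently $\rho_N\ge10N/(5N-3)$, and in particular $\rho_1\ge5$.*

**Proof:** Use the instance of section 3.3, and suppose that $y$ violates the bound. Both $ND(y)$ and $(5N-3)/2$ are integers, so $ND(y)\ge(5N-1)/2$. Lemma 2.2 gives a vector $z$ with $z(V)=5N-1$. For every $T$ in the family, $a_T$ is free on $V\setminus T$, and so

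$$z(T)=z(V)-z(V\setminus T)\ge(5N-1)-5N=-1.\tag{5}$$

By (4) and Lemma 2.2(b), all the numbers $z(C(v,e))$ and $z(\Delta(v))$ are odd.

*Step 1: $z(\Delta(v))\ge-1$ for every $v$.* Let $P$ be the set of the $N+1$ vertices of degree 2 on any attached cycle. Some label is free on $P$, so $z(P)\le2N$. Each $z_p$ with $p\in P$ is even, and hence one of them is at most 0. Choose such a $p$ for which $\Delta(v)\cup\{p\}$ is of Type 2, and apply (5).

Call a vertex $v$ of $H$ *low* if $z(\Delta(v))=-1$, and *high* otherwise. High vertices have $z(\Delta(v))\ge1$. Call a hub $(v,e)$ *positive* if $v$ is high and $z(C(v,e))\ge1$.

*Step 2: every low vertex $v$ has at least two edges $e=vv'$ for which $(v',e)$ is positive.* Otherwise there are two edges $e_1=vv_1$ and $e_2=vv_2$ such that neither $(v_i,e_i)$ is positive. For each $i$ we can then choose $A_i\in\{C(v_i,e_i),\Delta(v_i)\}$ with $z(A_i)\le-1$. The resulting set of Type 1 has $z(T)\le-3$, contrary to (5).

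*Step 3: counting.* Select exactly two such edges at each low vertex, and let $F$ be the subgraph of $H$ that they form. Every edge of $F$ joins a low vertex to a high one. So $F$ is bipartite, and every low vertex has degree 2 in it. Counting the edges of $F$ from both sides gives

$$\sum_{v\text{ high}}\big(2z(\Delta(v))-\deg_Fv\big)=2z(V)=10N-2.\tag{6}$$

If $z(\Delta(v))\ge3$, the term of $v$ in (6) is at least 3. If $z(\Delta(v))=1$, the three hubs of $v$ cannot all be positive, so $\deg_Fv\le2$. Every term is therefore nonnegative, and it is at least 1 whenever $\deg_Fv\ne2$.

It follows that at most $10N-2$ vertices of $H$ have degree other than 2 in $F$. There are $10N$ rings, so this contradicts Property 3.2(b). □

## 4 The upper bound

Throughout this section, $\mathcal G$ is either the class of all multigraphs or the class of planar multigraphs. We fix $f\in\{5,6\}$ such that every 3-edge-connected member of $\mathcal G$ is $\mathbb Z_f$-connected.

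### 4.1 Overview

We first solve the problem using only a $1/f$ fraction of every edge, which gives vertex values that are multiples of $1/f$. A sharing then distributes the rest of each edge so that these values become integers. On a 3-edge-connected graph this is essentially the whole proof.

Small cuts are a real obstacle, since a long cycle is not $\mathbb Z_f$-connected. To avoid any further loss, we replace the part of the graph behind a 2-edge cut by a single edge. This edge remembers which labels can pass through that part at no extra cost, so the induction needs a more general kind of instance.

A *listed instance* is a multigraph, possibly with loops, with nonnegative integer label costs and a nonempty list $\Lambda_e\subseteq L$ on each edge. If the ends of $e$ are labeled $a$ and $b$, then $e$ costs

$$d_e(a,b)=\min_{u\in\Lambda_e}\big([a\ne u]+[u\ne b]\big).$$

For $\Lambda_e=L$ this is the Potts metric. The *scaled cost* of a labeling is

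$$\Phi(x)=f\cdot lab(x)+\sum_{e=pq}d_e(x_p,x_q).$$

The *supply* of an edge $e$ to a set $S$, for the label $a$, is

$$r_{e,a}(S)=\begin{cases}0&\text{if no end of }e\text{ is in }S,\\1&\text{if }e\in\delta S,\\1+[a\notin\Lambda_e]&\text{if }e\in E(S).\end{cases}$$

A vector $t\in\mathbb Z^V$ is *admissible* if $t(S)\le c_a(S)+\sum_er_{e,a}(S)$ for all $a$ and $S$. Its *value* is $val(t)=t(V)-|E|$. When all lists equal $L$, admissibility is the hypothesis of Lemma 2.1. Our goal is a labeling $x$ and an admissible $t$ with $\Phi(x)\le f\cdot val(t)$.

### 4.2 Heights and shares

The first lemma adapts the potential argument of PD1 [2] to lists. The marks in its proof correspond to the nonzero active balance variables of that algorithm, and $h$ corresponds to the heights of its active labels.

**Lemma 4.1.** *Consider a multigraph on a vertex set $B$, with nonempty edge lists and integer label costs $\kappa_{p,a}$. There is $h\in\mathbb Z^B$ such that, for every label $a$ and every $S\subseteq B$, the number*

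$$\sigma_a(S)=\kappa_a(S)+|\delta S|+2\,\big|\{e\in E(S):a\notin\Lambda_e\}\big|-h(S)$$

*has the following properties:*

*(a) $\sigma_a(S)\ge0$;*

*(b) some labeling $x$ that equals $a$ on $S$ satisfies $\sum_p\kappa_{p,x_p}+\sum_{e=pq}d_e(x_p,x_q)\le h(B)+\sigma_a(S)$.*

**Proof:** A *state* is a labeling $x$ together with a set of marked edge ends, subject to two rules. The end of $e$ at $p$ is marked whenever $x_p\notin\Lambda_e$. An edge whose ends have different labels has at least one marked end.

In any state, an edge $e=pq$ carries at least $d_e(x_p,x_q)$ marks. Indeed, cost 2 means that neither label is in $\Lambda_e$, and cost 1 implies that the labels differ.

Let $h_p$ be $\kappa_{p,x_p}$ plus the number of marks at $p$, and choose a state minimizing $h(B)$. Given $a$ and $S$, relabel $S$ with $a$. At the vertices of $S$, mark exactly the ends of the edges in $\delta S$ and of the edges $e\in E(S)$ with $a\notin\Lambda_e$. Leave all other marks unchanged. This is again a state, and its total is $h(B)+\sigma_a(S)$. Minimality gives (a), and the labeling of the new state gives (b). □

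We now choose the part of a nonempty graph $G\in\mathcal G$ that will be removed. Let $B_0$ be an inclusion-minimal nonempty set with $|\delta B_0|\le1$. Such a set exists because $\delta V=\emptyset$. Let $B$ be an inclusion-minimal nonempty subset of $B_0$ with $|\delta B|\le2$.

Put $k=|\delta B|$. Write the edges of $\delta B$ as $e_j=b_jp_j$ for $1\le j\le k$, with $b_j\in B$. By minimality,

$$|\delta S|\ge3\qquad\text{for every nonempty }S\subsetneq B.\tag{7}$$

The graph $G[B_0]$ has no cut with fewer than two edges, since one side of such a cut would contradict the minimality of $B_0$. If $k=2$, then $B\ne B_0$, so $e_1$ and $e_2$ lie in $G[B_0]$ and on a common cycle. In that case $G[B]+b_1b_2$ and $(G-B)+p_1p_2$ are minors of $G$, and hence belong to $\mathcal G$.

**Lemma 4.2.** *For every $h\in\mathbb Z^B$ there are a sharing of $G[B]$ and extra shares as listed below, such that $h_p$ plus all shares at $p$ is divisible by $f$ for every $p\in B$:*

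- *if $k=0$, one extra share $g_0\in\{0,\dots,f-1\}$ at an arbitrary vertex;*
- *if $k=1$, one extra share $g_1\in\{1,\dots,f\}$ at $b_1$;*
- *if $k=2$, extra shares $g_1,g_2\in\{1,\dots,f-1\}$ at $b_1$ and $b_2$.*

**Proof:** Suppose first that $k\le1$, or that $k=2$ and $b_1=b_2$. Every cut of $G[B]$ has a side containing no $b_j$, so $G[B]$ is 3-edge-connected by (7). Choose extra shares with sum congruent to $-h(B)$, and use $\mathbb Z_f$-connectivity.

Now let $k=2$ and $b_1\ne b_2$. Let $X$ be the set of residues $g\in\mathbb Z_f$ for which some sharing works with the extra shares $g$ at $b_1$ and $-h(B)-g$ at $b_2$. We need an element of $X$ other than $0$ and $-h(B)$, so it suffices to show that $|X|\ge3$.

Glue two copies of $G[B]$ at $b_1$ and at $b_2$. The result belongs to $\mathcal G$, because $G[B]+b_1b_2$ does. It is also 3-edge-connected. By (7), a cut separating $b_1$ from $b_2$ has at least two edges in each copy. Any other cut has a side avoiding both vertices, and so has at least three edges in some copy.

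Fix $s\in\mathbb Z_f$. On the glued graph, prescribe $h_p$ at both copies of each $p\ne b_1,b_2$. Prescribe $2h_{b_1}+s$ at $b_1$, and at $b_2$ a number that makes the total divisible by $f$. Take a sharing for this vector. Its restrictions to the two copies determine residues $g',g''\in X$, and the condition at $b_1$ says that $g'+g''=s$. Thus $X+X=\mathbb Z_f$. A set with at most two elements has at most three pairwise sums, so $|X|\ge3$. □

### 4.3 Removing the small cuts

**Lemma 4.3.** *Every listed instance on a graph in $\mathcal G$ has a labeling $x$ and an admissible $t$ with $\Phi(x)\le f\cdot val(t)$.*

**Proof:** We use induction on $|V|$, the empty graph being trivial. Choose $B$ as above, and let $\Lambda_j$ be the list of $e_j$. Apply Lemma 4.1 to $G[B]$ with

$$\kappa_{p,a}=fc_{p,a}+\sum_{j:\,b_j=p}[a\notin\Lambda_j].$$

Then apply Lemma 4.2 to the resulting $h$. For $p\in B$, let $t_p$ be the integer obtained by dividing $h_p$ plus all shares at $p$ by $f$. For $S\subseteq B$, define the *excess*

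$$\varepsilon_a(S)=t(S)-c_a(S)-\sum_{e\in E(B)}r_{e,a}(S).$$

This integer is the amount that the edges $e_j$ must still supply to $S$.

We expand $f\,t(S)$ using the definition of $\sigma_a(S)$. An edge of $G[B]$ leaving $S$ contributes 1 through $h(S)$ and at most $f-1$ through its share. An edge inside $S$ contributes $2[a\notin\Lambda_e]+f$. In both cases the contribution is at most $f\,r_{e,a}(S)$.

For $k=0$ this gives $f\varepsilon_a(S)\le g_0<f$, so $t$ is admissible on $G[B]$. Its value there is $(h(B)+g_0)/f$. Lemma 4.1(b) with $S=\emptyset$ gives a labeling of $B$ of scaled cost at most $h(B)$. Applying the induction hypothesis to $G-B$ finishes this case.

From now on $k\ge1$, and the same expansion gives

$$f\varepsilon_a(S)\le\sum_{j:\,b_j\in S}\big(g_j+[a\notin\Lambda_j]\big)-\sigma_a(S).\tag{8}$$

Put $\tau=t(B)-|E(B)|-1$, so that

$$f\tau=h(B)+\sum_jg_j-f.\tag{9}$$

Let $\Lambda$ be the set of labels $a$ that lie in every $\Lambda_j$ and have $\varepsilon_a(S)\ge1$ for some $S\subseteq B$.

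The *local cost* of a labeling is the part of $\Phi$ that comes from the vertices of $B$ and the edges of $E(B)\cup\delta B$. Any labeling of $V\setminus B$ has the following extensions.

**(P1)** There is an extension of local cost at most $h(B)+k\le f(\tau+1)$. Use Lemma 4.1(b) with $S=\emptyset$, together with $d_{e_j}(a,b)\le[a\notin\Lambda_j]+1$. The first term of this bound is already included in $\kappa$. The inequality $h(B)+k\le f(\tau+1)$ follows from (9) and $g_j\ge1$.

**(P2)** For each $a\in\Lambda$, there is an extension of local cost at most $f\tau+\sum_j[x_{p_j}\ne a]$. Take $S$ with $\varepsilon_a(S)\ge1$. By (8) and the ranges of the extra shares, $S$ contains every $b_j$, and $\sigma_a(S)\le\sum_jg_j-f$. Now use Lemma 4.1(b) and (9).

*Case 1: $k=1$.* Delete $B$, and add $[a\notin\Lambda]$ to $c_{p_1,a}$ for each $a$. Take $x'$ and $t'$ from the induction hypothesis, and extend $t'$ by the values on $B$ to a vector $t$. Then $val(t)=val(t')+\tau$.

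Extend $x'$ by (P2) if $x'_{p_1}\in\Lambda$, and by (P1) otherwise. In the second case the reduced instance already pays an additional $f$ at $p_1$. Either way, the scaled cost grows by at most $f\tau$.

To prove admissibility, consider a set $S'\cup S$ with $S'\subseteq V\setminus B$ and $S\subseteq B$. It suffices to show that

$$r_{e_1,a}(S'\cup S)-\varepsilon_a(S)\ge[p_1\in S']\,[a\notin\Lambda].$$

This is clear if $\varepsilon_a(S)\le0$. Otherwise (8) gives $\varepsilon_a(S)=1$ and $b_1\in S$, so the left side equals $[p_1\in S'][a\notin\Lambda_1]$. In this situation $a\in\Lambda_1$ implies $a\in\Lambda$, as required.

*Case 2: $k=2$.* Replace $B$, $e_1$ and $e_2$ by one edge $e=p_1p_2$ with list $\Lambda$. This list may be empty, but supplies and admissibility still make sense. We claim that every admissible $t'$ on the new graph, extended by the values on $B$, gives an admissible $t$. Its value is again $val(t')+\tau$.

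Fix $a$, $S'$ and $S$ as in Case 1, and put

$$I=\{j:p_j\in S'\},\qquad J=\{j:b_j\in S\},\qquad n_j=[a\notin\Lambda_j].$$

The edges $e_1,e_2$ together supply $R=|I\cup J|+\sum_{j\in I\cap J}n_j$ to $S'\cup S$. We must show that

$$R-\varepsilon_a(S)\ge r_{e,a}(S').\tag{10}$$

Note that $r_{e,a}(S')\le|I|$. We bound the excess by (8).

- If $J=\emptyset$, then $\varepsilon_a(S)\le0$ and $R=|I|$.
- If $J=\{j\}$, then $\varepsilon_a(S)\le n_j$ and $R\ge|I|+n_j$.
- If $J=\{1,2\}$, then $\varepsilon_a(S)\le1+n_1n_2$ and $R=2+\sum_{j\in I}n_j$. So $R-\varepsilon_a(S)\ge|I|$, unless $|I|=2$, $n_1=n_2=0$ and $\varepsilon_a(S)=1$. In that event $a\in\Lambda$, and both sides of (10) equal 1.

This proves the claim.

If $\Lambda\ne\emptyset$, apply the induction hypothesis to the new graph to get $x'$ and $t'$. Extend $x'$ by (P2), using a label of $\Lambda$ that attains the minimum in $d_e(x'_{p_1},x'_{p_2})$. The scaled cost grows by at most $f\tau$.

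If $\Lambda=\emptyset$, apply the induction hypothesis to $G-B$ to get $x'$ and $t''$. Add 1 to $t''$ at each of the two ends of $e$. The resulting $t'$ is admissible on the new graph, because now $r_{e,a}(S')=|I|$, and $val(t')=val(t'')+1$. Hence $val(t)=val(t'')+\tau+1$, and (P1) gives the required labeling. □

**Theorem 4.4.** *Every instance with integer data and an arbitrary semimetric has a labeling $x$ and an integral feasible dual solution $y$ such that*

$$lab(x)+\frac{d_{min}}{f\,d_{max}}\,sep(x)\le D(y)\tag{11}$$

*holds with $f=6$. If the graph is planar, or if the conjecture of section 2.3 is true, then $f=5$ can be taken. In each case $OPT\le f\,(d_{max}/d_{min})\,D(y)$.*

**Proof:** By section 2.3, the standing assumption on $\mathcal G$ and $f$ holds in all three cases. Replace each edge $pq$ by $w_{pq}d_{min}$ parallel edges with list $L$. Lemmas 4.3 and 2.1 give a labeling $x$ and an integral $y$ with

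$$lab(x)+\frac{d_{min}}f\sum_{pq\in E}w_{pq}[x_p\ne x_q]\le D(y).$$

This $y$ is feasible for the Potts instance with weights $w_{pq}d_{min}$. Since $d_{min}[a\ne b]\le d_{ab}\le d_{max}[a\ne b]$, it is also feasible for the original instance, and (11) follows. □

## 5 Consequences for primal-dual labeling algorithms

For comparison with Theorem 3.4, we record the bound that the argument of PD1 gives for a denominator $N\ge2$. Put $n=\lfloor N/2\rfloor$. Apply Lemma 4.1 to a Potts instance with $nw_{pq}$ copies of each edge, full lists and $\kappa=Nc$. It gives $h$ and $x$ with $h(V)\ge N\,lab(x)+n\,sep(x)$.

The vector $t_p=h_p+n\sum_qw_{pq}$ satisfies the hypothesis of Lemma 2.1 for the costs $Nc$ and the weights $2nw$, and the resulting dual solution has value $h(V)$. Dividing it by $N$ gives a feasible solution of the original dual. Hence $\rho_N\le N/\lfloor N/2\rfloor$. Table 1 collects the results.

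| Dual solutions | Lower bound | Upper bound |
|---|---|---|
| Unrestricted, or even denominator [1, 2] | $2$ | $2$ |
| Odd denominator $N\ge3$ | $2+\frac6{5N-3}$ | $2+\frac2{N-1}$ |
| Integral | $5$ | $6$ |
| Integral, assuming the conjecture of [8] | $5$ | $5$ |
| Integral, planar graphs | $4$ | $5$ |

*Table 1: The best factor that dual solutions of each kind can certify on all Potts instances with integer data.*

The lower bounds do not depend on how the dual solution is computed. On the instance of Theorem 3.4 with $N=1$, which has 3150 vertices, the half-integral solution of PD1 has value at least $5/2$. Any algorithm whose final feasible dual solution is integral obtains at most 1. The per-instance suboptimality bound of [2, section 6] is then at least 5, even if the labeling found is optimal. Disjoint copies of the instance give the same ratio with arbitrarily large optimum.

The same instance shows why Theorem 4.4 compares objective values directly. The relaxed complementary slackness conditions of [2] are

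$$y_p-\sum_{q:q\sim p}y_{pq,x_p}\ge\frac{c_{p,x_p}}{f_1},\qquad y_{pq,x_p}+y_{qp,x_q}\ge\frac{w_{pq}d_{x_px_q}}{f_2}.$$

Their left sides add up to $D(y)$. If they hold for an integral $y$, then $D(y)$ is at least the number of vertices and edges at which $x$ pays a positive cost. In our instance, a constant labeling pays at two or more vertices, and every other labeling cuts two or more edges. Since $D(y)\le1$, no integral feasible dual solution satisfies these conditions, whatever the positive finite constants $f_1$ and $f_2$.

Whether $\rho_1=5$ holds unconditionally is left open. By Theorem 4.4, a Potts instance with ratio greater than 5 would disprove the conjecture of Jaeger, Linial, Payan and Tarsi.
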